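# Worst-case efficiency of kernel density estimators: the optimal kernel for monotone spectra and the price of signed bootstrap weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smoothed bootstrap bias correction replaces a kernel by one of higher order, which raises the question of which kernel to use when the smoothness of the density is unknown. We compare kernels by their mean integrated squared error at the best deterministic bandwidth, plus the kernel-free term $n^{-1}\int f^2$, and take the worst case over densities and sample sizes.

Consider square integrable densities, in any dimension, whose characteristic function has radially nonincreasing modulus. The largest efficiency that a kernel can guarantee relative to the best of all kernels is $\rho^{-2}=0.6948\ldots$, where $\rho\tanh\rho=1$. Up to scale exactly one kernel attains it, and we give its Fourier transform in closed form.

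For arbitrary square integrable densities we compare with the best kernel whose transform is radially nonincreasing with values in $[0,1]$. A damped bootstrap correction of the sinc kernel then guarantees $0.5698\ldots$, and no kernel of that class guarantees more than $0.6$. Finally, in dimension one, if the kernel must be resampled with weights of variance at most $\nu$, the best guarantee under either criterion is asymptotic to $5\sqrt{5\nu}/(3\pi)$ as $\nu\to0$.

keywords **kernel density estimation, smoothed bootstrap, higher order kernel, optimal kernel, relative efficiency.**

## 1 Introduction

Kernel density estimation (KDE) is biased, and the usual corrections amount to a change of kernel [2, 16]. Yi and Nishiyama [18] extended the smoothed bootstrap correction to higher order kernels by attaching signed weights to the bootstrap draws. The correction can thus be applied repeatedly and produces kernels of arbitrarily high order. They showed that the weights inflate the bootstrap variance, and they compared corrections by the smallest simulated Mean Integrated Squared Error (MISE) over a grid of bandwidths. Two questions follow. Which kernel should such corrections aim for, if the smoothness is unknown? And how variable must the weights be to reach a good kernel?

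There are two established approaches to kernel choice. The first fixes the smoothness and optimizes an asymptotic constant. This gives the kernel of Hodges and Lehmann [11] and Epanechnikov [8], its higher order versions [9], and efficiency comparisons over given smoothness classes [1]. Exact calculations show that such asymptotics can be a poor guide at realistic sample sizes [13].

The second approach starts from the exact MISE. Watson and Leadbetter [17] found the best kernel for a given density and sample size, and Cline [4] characterized the admissible kernels. The sinc kernel and other flat-top kernels attain the right rate over wide ranges of smoothness [3, 5, 6, 14], and finite-sample upper bounds are available [10]. The closest earlier result known to us is the elementary fact that keeping or discarding a frequency costs at most twice as much as shrinking it optimally; see [7] for comparisons of this type. It gives the sinc kernel efficiency $1/2$. One can also estimate the whole shape of the kernel from the data, at the cost of a remainder term [15]. To our knowledge, this literature does not determine how much a single kernel can guarantee, or which kernel is best.

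We study this question through a worst-case efficiency in the manner of [11]. The precise criteria are in Section 2.3. Our contributions are as follows.

- We give exact formulas for the worst-case efficiency of every kernel with a monotone Fourier transform. Kernels of finite order have efficiency zero.
- For densities with a monotone spectrum, we find the optimal kernel among all square integrable kernels and prove that it is unique. Its efficiency is $0.6948\ldots$ in every dimension.
- For arbitrary square integrable densities, we locate the optimum among monotone kernels between $0.5698$ and $0.6$. One damped bootstrap correction attains the lower value.
- In dimension one, we find the sharp trade-off between efficiency and the variance of the bootstrap weights as that variance tends to zero.

Section 2 sets out the framework. Section 3 states the results and Section 4 evaluates some kernels. Section 5 concludes. The proofs are in the appendices.

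## 2 Kernel density and smoothed bootstrap

### 2.1 Kernel density estimator and its risk

Write $R(f)=\int f^2$.

**Assumption 1.** *$X_1,\dots,X_n$ are independent with density $f\in\mathcal D$, the set of square integrable densities on $\mathbb R^d$.*

Let $\varphi$ be the characteristic function of $f$ and call $p=|\varphi|^2$ its spectrum. Let $\mathcal D^\downarrow$ consist of those $f\in\mathcal D$ for which $p(t)$ is a nonincreasing function of $|t|$.

**Remark 1.** For $d=1$, the class $\mathcal D^\downarrow$ contains all square integrable normal scale mixtures. It also contains all square integrable self-decomposable densities, since these satisfy $|\varphi(t)|\le|\varphi(ct)|$ for $0<c<1$. Examples are the normal, Student, Laplace, logistic, exponential and lognormal densities. It does not contain the uniform density or the bimodal mixture simulated in [18].

**Assumption 2.** *A kernel is a nonzero real function $K\in L^2(\mathbb R^d)$. Its Fourier transform, in the $L^2$ sense, is $\kappa(t)=\int e^{it\cdot x}K(x)\,dx$.*

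Both assumptions are in force throughout. The estimator is
$$\hat f_{K,h}(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big).$$
Put $\kappa_h(t)=\kappa(ht)$ and $a=np/\{1+(n-1)p\}$. Plancherel's identity gives
$$
\begin{aligned}
(2\pi)^dn\,\mathrm{MISE}&=\int\big\{np|1-\kappa_h|^2+(1-p)|\kappa_h|^2\big\}\\
&=\int\{1+(n-1)p\}\big\{|\kappa_h-a|^2+a(1-a)\big\}.
\end{aligned}\tag{1}
$$
The best of all kernels therefore has transform $a$ [17]. It depends on both $f$ and $n$.

The usual expansion of the integrated variance contains the term $-R(f)/n$, which involves neither kernel nor bandwidth. We cancel it and work with $M_n(K,h;f)=\mathrm{MISE}+R(f)/n$, so that
$$(2\pi)^dnM_n(K,h;f)=\int np|1-\kappa_h|^2+\int|\kappa_h|^2+\int p(1-|\kappa_h|^2).\tag{2}$$

Let $\mathbb B_u$ be the centred ball of volume $u$, and let $v(t)$ be the volume of the ball of radius $|t|$. We call $K$ *monotone* if $\kappa(t)=k(v(t))$ for a nonincreasing $k:(0,\infty)\to[0,1]$. Examples are the Gaussian kernel, the Gaussian-based kernels of all orders, and the sinc kernel $S$, whose transform is $I(|t|\le1)$.

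### 2.2 Smoothed bootstrap as a change of kernel

Take a pilot kernel $H$, with transform $\eta$, and a pilot bandwidth $b$. The smoothed bootstrap bias estimator of [18] is
$$\hat B^+=K_h*\hat f_{H,b}-\hat f_{H,b},\qquad K_h=h^{-d}K(\cdot/h).$$
The estimator $\hat f_{K,h}-\gamma\hat B^+$ is again a KDE, with transform
$$\kappa(ht)+\gamma\{1-\kappa(ht)\}\eta(bt).\tag{3}$$
The ordinary correction has $\gamma=1$, and we call the correction *damped* if $0<\gamma<1$. In both cases monotone $K$ and $H$ give a monotone kernel.

To resample from an integrable signed kernel $H$ with $\int H=1$, the method of [18] draws $\varepsilon$ from a density $g$ and assigns it the weight $H(\varepsilon)/g(\varepsilon)$. By Appendix A of [18], the smallest possible variance of this weight is
$$\nu(H)=\Big(\int|H|\Big)^2-1,$$
and the leading term of the bootstrap variance is then inflated by the factor $1+\nu(H)$.

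### 2.3 Two measures of efficiency

Let $M_n(K;f)=\inf_{h>0}M_n(K,h;f)$. Let $M_n^*(f)$ and $M_n^\downarrow(f)$ be its infima over all kernels and over monotone kernels, respectively. Define
$$e(K)=\inf_{n\ge1,\ f\in\mathcal D^\downarrow}\frac{M_n^*(f)}{M_n(K;f)},\qquad
e_{\rm all}(K)=\inf_{n\ge1,\ f\in\mathcal D}\frac{M_n^\downarrow(f)}{M_n(K;f)}.$$
In both criteria the competing kernel is chosen with knowledge of $f$ and $n$. For $f\in\mathcal D^\downarrow$ the function $a$ is radially nonincreasing, so $M_n^*(f)=M_n^\downarrow(f)$. Hence $e_{\rm all}(K)\le e(K)$.

**Remark 2.** Some restriction on the densities or on the competitors is needed. With neither, every integrable or monotone kernel has efficiency zero (Appendix A).

**Remark 3.** The added term $R(f)/n$ is asymptotically negligible unless $\varphi$ has bounded support. One may instead use the plain MISE, replace $\inf_n$ by $\liminf_{n\to\infty}$ for each fixed $f$, and exclude densities with boundedly supported $\varphi$. All the values of, and bounds on, $e$ and $e_{\rm all}$ below remain valid for these asymptotic versions (Appendix A).

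## 3 Main result

### 3.1 The efficiency of a given kernel

For a kernel $K$, put
$$V=\int|\kappa|^2,\qquad G(u)=\int_{\mathbb B_u}|1-\kappa|^2,\qquad u_0=\sup\{u\ge0:G(u)=0\}.$$
Thus $u_0$ is the volume of the flat top of $\kappa$. Define the scale-invariant quantities
$$A(K)=\sup_{s>0}\frac{1+s}s\inf_{u>0}\frac{sG(u)+V}u,\qquad
C(K)=\sup_{u>u_0}\frac{\{\sqrt V+\sqrt{G(u)}\}^2}u.$$

**Theorem 1.**

*(a) Every kernel satisfies $V/u_0\le A(K)\le1/e(K)\le C(K)$. In particular, $e(K)=0$ unless $\kappa=1$ almost everywhere near the origin.*

*(b) If $K$ is monotone, then $1/e(K)=A(K)=C(K)$.*

*(c) If $K$ is monotone, then*
$$\frac1{e_{\rm all}(K)}=\sup_{s>0}\frac{1+s}s\,r(s),\qquad r(s)=\inf_{u>0}\Big[s\{1-k(u)\}^2+\frac Vu\Big].\tag{4}$$

**Remark 4.** A kernel of finite order has $u_0=0$. By (3), so does the result of finitely many ordinary corrections with finite order pilots and fixed bandwidth ratios.

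### 3.2 The optimal kernel

Let $\rho=1.19967\ldots$ be the positive root of $\rho\tanh\rho=1$. Let $K^*$ be the kernel with transform
$$\kappa^*(t)=\Big(1-\rho\sqrt{\big(1-|t|^{-d/2}\big)_+}\Big)_+.\tag{5}$$

**Theorem 2.** *In every dimension, every kernel satisfies*
$$e(K)\le\rho^{-2}=0.6948\ldots,$$
*with equality if and only if $K=K^*_h$ for some $h>0$.*

*Moreover, let $K_1$ be any kernel with $|\kappa_1|\le1$, let $h_1>0$, and define $h$ by $R(K^*)h^{-d}=\rho^2R(K_1)h_1^{-d}$. Then*
$$M_n(K^*,h;f)\le\rho^2M_n(K_1,h_1;f)\quad\text{for all } n\ge1,\ f\in\mathcal D^\downarrow.\tag{6}$$

The bandwidth conversion in (6) is in the spirit of canonical kernels [12], and it involves neither $f$ nor $n$. No other kernel attains the same constant, even when its bandwidth is chosen with knowledge of both.

**Remark 5.** For $d=1$, $\kappa^*$ equals one on $[-1,1]$ and vanishes for $|t|\ge\cosh^4\rho\approx10.74$. It is absolutely continuous with derivative in $L^{3/2}$. The Hausdorff–Young inequality gives $xK^*(x)\in L^3$, and Hölder's inequality then shows that $K^*$ is integrable. Hence $K^*$ can be resampled with the weights of Section 2.2, which is not possible for the sinc kernel.

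**Remark 6.** Theorem 2 covers every bootstrap correction with a fixed ratio $b/h$. A freely chosen pilot bandwidth can do better. Take $K=H=S$ and $\gamma=1/2$. For $f\in\mathcal D^\downarrow$, choose $h$ and $b$ so that (3) equals $1$, $1/2$ and $0$ where $a\ge3/4$, $1/4\le a<3/4$ and $a<1/4$, respectively. Its squared distance from $a$ is at most $a(1-a)/3$. By (1), the efficiency is at least $3/4$.

### 3.3 Arbitrary densities

Let $\gamma_0=0.56984\ldots$ be the real root of $\gamma^3=(1-\gamma)^2$. Let $K^\circ$ be the kernel of the estimator
$$\hat f_{S,h}-\gamma_0\hat B^+,\qquad H=S,\quad b=(1-\gamma_0)^{1/d}h.$$
By (3) it is a combination of two sinc kernels, so no resampling is needed to compute it.

**Theorem 3.** *In every dimension, $e_{\rm all}(K^\circ)=\gamma_0$, and every monotone kernel satisfies $e_{\rm all}(K)\le3/5$.*

The pilot here has a smaller bandwidth than the estimator that it corrects, and only part of the estimated bias is subtracted.

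### 3.4 The price of signed weights

For $d=1$, let $\mathcal K_\nu$ be the set of integrable kernels with $\int K=1$ and $\nu(K)\le\nu$.

**Theorem 4.** *Let $d=1$. As $\nu\downarrow0$,*
$$\sup_{K\in\mathcal K_\nu}e(K)\ \sim\ \sup_{K\in\mathcal K_\nu}e_{\rm all}(K)\ \sim\ \frac{5\sqrt5}{3\pi}\sqrt\nu.$$

For nearly constant weights, the best guaranteed efficiency is therefore about $1.19$ times their standard deviation. In particular, the variance inflation found in [18] cannot vanish along a sequence of kernels whose efficiency stays bounded away from zero.

## 4 Comparison of kernels

Table 1 evaluates the formulas of Theorem 1. The entries are calculated, not simulated; details are in Appendix C.

Table 1: Worst-case efficiencies. The trapezoidal kernel is one-dimensional, with transform $\min\{1,(2-|t|)_+\}$.

| Kernel | $e$ | $e_{\rm all}$ |
|---|---|---|
| Any kernel of finite order | 0 | 0 |
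| Sinc | 1/2 | 1/2 |
| Trapezoidal | 5/9 | 8/17 |
| Corrected sinc $K^\circ$ | 0.5925 | **0.5698** |
| $K^*$ | **0.6948** | 0.4447 |

The two criteria rank the kernels differently because their least favourable spectra differ. For $e$ the spectrum has a long plateau near the noise level. For $e_{\rm all}$ it has a narrow peak away from the origin.

## 5 Conclusions

For densities with a monotone spectrum, the problem of choosing one kernel for all degrees of smoothness and all sample sizes has the unique solution (5). For arbitrary square integrable densities, one damped bootstrap correction of the sinc kernel comes within $0.031$ of the best guarantee available to a monotone kernel.

We have not determined the exact maximum of $e_{\rm all}$, or the best guarantee with two free bandwidths. All results concern integrated squared error and deterministic bandwidths, so they do not include the cost of selecting a bandwidth from the data.

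## A Least favourable densities

The following lemma realizes a prescribed spectral shape by one fixed density, along a subsequence of sample sizes.

**Lemma 1.** *Let $\chi\ge0$ be smooth, radial and compactly supported, and put*
$$Q(K)=\inf_{h>0}\int\big\{\chi^2|1-\kappa_h|^2+|\kappa_h|^2\big\}.$$
*There are $f\in\mathcal D$ with $\varphi>0$, integers $n_j\to\infty$ and positive numbers $c_j=o(n_j)$ such that:*

*(i) $\liminf_jc_jM_{n_j}(K;f)\ge Q(K)$ for every kernel $K$;*

*(ii) $\limsup_jc_jM^*_{n_j}(f)\le Q(K_1)$ whenever $0\le\kappa_1\le1$, and the same holds for $M^\downarrow_{n_j}(f)$ if $K_1$ is monotone;*

*(iii) $f\in\mathcal D^\downarrow$ if $\chi$ is radially nonincreasing.*

*Proof.* For a large integer $T$, put $T_j=T^{2^j}$, $n_j=T_j^{4d}$, $c_j=(2\pi)^dn_jT_j^{-d}$, and
$$\varphi(t)=\theta e^{-|t|}+\sum_{j\ge0}T_j^{-2d}\chi(t/T_j),$$
where $\theta\ge1/2$ is determined by $\varphi(0)=1$.

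The inverse transform of $e^{-|t|}$ is the Cauchy density, which is at least a constant times $(1+|x|)^{-d-1}$. Since $\chi$ is a Schwartz function, the inverse transform of the sum is bounded in modulus by a constant times $(1+|x|)^{-d-1}\sum_jT_j^{-d}$. For large $T$, therefore, $\varphi$ is the characteristic function of a bounded density $f$. Claim (iii) is immediate.

Let $\chi_j(t)=\sqrt{n_j}\,\varphi(T_jt)$. Then $\chi_j\ge\chi$. Also $\chi_j\to\chi$ in $L^2(\{|t|>\delta\})$ for every $\delta>0$. Indeed, on this set the exponential term tends to zero in $L^2$, and the terms with index below $j$ eventually vanish. The terms with index above $j$ have total norm at most $\|\chi\|_2\sum_{i>j}(T_j/T_i)^{3d/2}\to0$.

Since $|\kappa_h|^2\le2+2|1-\kappa_h|^2$, the right side of (2) is at least
$$(1-2/n)\int\big\{np|1-\kappa_h|^2+|\kappa_h|^2\big\}-\int p.$$
Rescaling $t$ by $T_j$ gives $c_jM_{n_j}(K;f)\ge(1-2/n_j)Q(K)-T_j^{-d}\int p$. This proves (i).

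For (ii), fix $h$ and $\delta$ and put $\psi(t)=\max\{\kappa_1(ht),I(|t|\le\delta)\}$. The kernel with transform $\psi$ is monotone if $K_1$ is. At bandwidth $1/T_j$, its value of $c_jM_{n_j}$ is at most
$$\int_{|t|>\delta}\chi_j^2\{1-\kappa_1(ht)\}^2dt+\int\psi^2+T_j^{-d}\int p.$$
Let $j\to\infty$, then let $\delta\to0$, and take the infimum over $h$. ∎

*Proof of Remark 2.* If $K$ is integrable or monotone, then $|\kappa|\le1/2$ outside some $\mathbb B_U$. Take $\chi$ supported in $\mathbb B_1\setminus\mathbb B_{1-\epsilon}$, with $\epsilon<1/2$ and $\int\chi^2=1$. Separating the cases $(1-\epsilon)h^d\ge U$ and $(1-\epsilon)h^d<U$ gives $Q(K)\ge\min\{1/4,V/(2U)\}$. The kernel whose transform is the indicator of this shell has $Q\le\epsilon$. Apply Lemma 1 and let $\epsilon\to0$. ∎

*Proof of Remark 3.* Suppose that (2) is at most $L$ for a monotone kernel. Then $\int\kappa_h^2\le L$, so $\kappa_h\le1/2$ outside $\mathbb B_{4L}$, and hence $n\int_{\mathbb B_{4L}^c}p\le4L$. If $\varphi$ has unbounded support, this fails for large $n$. Thus $nM_n^\downarrow(f)\to\infty$, and lower bounds on efficiency carry over to the asymptotic versions.

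Every upper bound on efficiency in Appendix B comes from Lemma 1. There $f$ is fixed, $\varphi>0$ and $c_jR(f)/n_j\to0$, so these bounds carry over too. ∎

## B Proof of results

The triangle inequality in $L^2(\mathbb B_u)$ gives, for every kernel,
$$\big|\sqrt u-\sqrt{G(u)}\big|\le\sqrt V.\tag{7}$$
Hence $G(u)/u\to1$ as $u\to\infty$, and $C(K)\ge1$. By the Cauchy–Schwarz inequality, $u\le(1+1/s)\{sG(u)+V\}$, so also $A(K)\ge1$.

**Lemma 2.** *Suppose that $C=C(K)<\infty$, $|\kappa_1|\le1$ and $R(K)h^{-d}=CR(K_1)h_1^{-d}$. Then $M_n(K,h;f)\le CM_n(K_1,h_1;f)$ for all $n\ge1$ and $f\in\mathcal D^\downarrow$.*

*Proof.* Absorb the bandwidths into the kernels, and let $V_1$ and $G_1$ refer to $K_1$. Then $V=CV_1$. Letting $u\downarrow u_0$ in the definition of $C$ shows that $u_0\ge V/C=V_1$. For $u>u_0$, that definition and (7) for $K_1$ give
$$\sqrt{G(u)}\le\sqrt C\big(\sqrt u-\sqrt{V_1}\big)\le\sqrt{CG_1(u)}.$$
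Thus $G\le CG_1$ everywhere. Moreover,
$$\int_{\mathbb B_u}(1-|\kappa|^2)\le(u-u_0)_+\le(u-V_1)_+\le\int_{\mathbb B_u}(1-|\kappa_1|^2).$$
Now $p=\int_0^1I(p>\sigma)\,d\sigma$, and the sets $\{p>\sigma\}$ are centred balls. Integrating over $\sigma$ shows that each of the three terms in (2) is at most $C$ times the corresponding term for $K_1$. ∎

**Lemma 3.** *Let $G^*(\tau)=\sup_{u\ge0}\{\tau u-G(u)\}$. If $A(K)\le A<\infty$, then $G^*(\tau)\ge V\tau/(A-\tau)$ for $0\le\tau<A$.*

*Proof.* The case $\tau=0$ is trivial. Otherwise take $A'>A$ and $s=(A'-\tau)/\tau$. Some $u$ satisfies
$$sG(u)+V<\frac{A'su}{1+s}=s\tau u.$$
Hence $G^*(\tau)\ge V/s=V\tau/(A'-\tau)$. Let $A'\downarrow A$. ∎

### B.1 Proof of Theorem 1

*Part (a).* Fix $u_1>u_0$. The ratio $G(u)/u$ is bounded away from zero on $[u_1,\infty)$. For large $s$, therefore, $\inf_u\{sG(u)+V\}/u\ge V/u_1$. This proves $A(K)\ge V/u_0$.

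Next fix $s>0$ and $\epsilon\in(0,1)$. Take $\chi$ radially nonincreasing and supported in $\mathbb B_1$, with $\chi^2=s$ on $\mathbb B_{1-\epsilon}$. Substituting $u=(1-\epsilon)h^d$ gives
$$Q(K)\ge(1-\epsilon)\inf_u\frac{sG(u)+V}u.$$
The monotone kernel $K_1$ with transform $s(1+s)^{-1}I(t\in\mathbb B_1)$ has $Q(K_1)\le s/(1+s)$. Lemma 1, with $\epsilon\to0$, gives $1/e(K)\ge A(K)$.

Finally, Lemma 2 with $\kappa_1=a$ and $h_1=1$ gives $1/e(K)\le C(K)$.

*Part (b).* Let $A(K)<A<\infty$, so that $A>1$. For a monotone kernel, $G$ is convex with slopes in $[0,1]$. By convex duality and Lemma 3,
$$G(u)=\sup_{0\le\tau\le1}\{\tau u-G^*(\tau)\}\le\sup_{0\le\tau<A}\Big\{\tau u-\frac{V\tau}{A-\tau}\Big\}=\big(\sqrt{Au}-\sqrt V\big)_+^2.$$
Hence $C(K)\le A$. Together with (a), this proves (b).

*Part (c).* Let $D$ be the right side of (4). Take $\chi$ supported in $\mathbb B_1\setminus\mathbb B_{1-\epsilon}$ with $\int\chi^2=s$. Monotonicity of $k$ gives $Q(K)\ge(1-\epsilon)r(s)$, while the kernel $K_1$ of part (a) still has $Q(K_1)\le s/(1+s)$. Lemma 1 gives $1/e_{\rm all}(K)\ge D$.

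For the converse assume $D<\infty$. Since $G(u)/u\le\{1-k(u)\}^2$, we have $1\le A(K)\le D$, and so $u_0>0$. Take $k$ left-continuous, which does not change $r$. Put
$$q(\xi)=\{1-k(1/\xi)\}^2\quad(\xi>0),\qquad q(0)=1.$$
This function is nonincreasing and lower semicontinuous, and it vanishes on $[1/u_0,\infty)$. Its greatest convex minorant is
$$\breve q(\xi)=\max\Big\{0,\ \sup_{s>0}\frac{r(s)-V\xi}s\Big\}.$$
For every $\beta\in[0,1]$ we have $r(s)\le Ds/(1+s)\le D\{s(1-\beta)^2+\beta^2\}$. Therefore
$$\breve q(D\beta^2/V)\le D(1-\beta)^2.\tag{8}$$

We now match an arbitrary monotone competitor by a random bandwidth. The set $\{q=\breve q\}$ is closed and contains $0$ and $[1/u_0,\infty)$, and $\breve q$ is affine across each of its gaps. Let $\omega$ be uniform on $(0,1)$. Put $Z(\xi)=\xi$ on this set. For $\xi$ in a gap $(\xi_-,\xi_+)$, put $Z(\xi)=\xi_+$ if $\omega<(\xi-\xi_-)/(\xi_+-\xi_-)$, and $Z(\xi)=\xi_-$ otherwise. Then $Z$ is nondecreasing, $EZ(\xi)=\xi$ and $Eq(Z(\xi))=\breve q(\xi)$.

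Let the competitor, with its bandwidth absorbed, have transform $k_1(v(t))$. Define
$$Z_u=Z\big(Dk_1(u)^2/V\big),\qquad\lambda=\int_0^\infty Z_u\,du,\qquad h=\lambda^{-1/d}.$$
The value $\lambda=0$ stands for the zero estimator, whose risk is the limit as $h\to\infty$. First,
$$E\int\kappa_h^2=VE\lambda=D\int k_1^2.$$
Second, $Z_u$ is nonincreasing in $u$, so $\lambda\ge uZ_u$. At $u=v(t)$, (8) gives
$$E\{1-\kappa_h(t)\}^2=Eq(\lambda/u)\le Eq(Z_u)\le D\{1-k_1(u)\}^2.$$
Third, this implies $E\{1-\kappa_h(t)\}\le\sqrt D\{1-k_1(u)\}$. The function $y(2-y)$ is increasing and concave on $[0,1]$ and vanishes at zero, so
$$E\{1-\kappa_h(t)^2\}\le\sqrt D\{1-k_1(u)^2\}.$$
By (2), $EM_n(K,h;f)$ is at most $D$ times the competitor's risk, for every $n$ and $f\in\mathcal D$. The same bound then holds for the infimum over $h$. ∎

### B.2 Proof of Theorem 2

Put $\ell=|1-\kappa|^2$ and $L(\tau)=\int(\tau-\ell)_+\,dt$ for $0<\tau<1$. Pointwise in $t$,
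$$|\kappa|^2\ge\big(1-\sqrt\ell\big)_+^2=\int_0^1(\tau-\ell)_+\frac{d\tau}{2\tau^{3/2}},\tag{9}$$
with equality if and only if $\kappa\in[0,1]$. Also $L(\tau)\ge G^*(\tau)$, because $\tau u-G(u)=\int_{\mathbb B_u}(\tau-\ell)$.

*The bound.* We may assume $A=A(K)<\infty$. Integrating (9) and applying Lemma 3 gives
$$V\ge\int_0^1\frac{L(\tau)}{2\tau^{3/2}}d\tau\ge\int_0^1\frac{G^*(\tau)}{2\tau^{3/2}}d\tau\ge VJ(A),\tag{10}$$
where
$$J(A)=\int_0^1\frac{dy}{A-y^2}=A^{-1/2}\operatorname{artanh}(A^{-1/2}).$$
The function $J$ is strictly decreasing, and $J(\rho^2)=1$. Thus $A\ge\rho^2$, and Theorem 1(a) gives $e(K)\le\rho^{-2}$.

*Attainment.* Put $A=\rho^2$ and rescale $K^*$ so that $u_0=1$. Then
$$\ell(t)=\min\big\{1,\ A\big(1-v(t)^{-1/2}\big)_+\big\}.\tag{11}$$
The set $\{\ell<\tau\}$ has volume $A^2/(A-\tau)^2$, so $L(\tau)=A\tau/(A-\tau)$. Equality holds in (9), and hence $V=AJ(A)=A$. For $u>1$,
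$$G(u)\le A\int_1^u(1-w^{-1/2})\,dw=A(\sqrt u-1)^2.$$
It follows that $C(K^*)=\rho^2$. Theorem 1(b) gives $e(K^*)=\rho^{-2}$, and Lemma 2 gives (6).

*Uniqueness.* Suppose $e(K)=\rho^{-2}$. Then $A=A(K)=\rho^2$, and equality holds throughout (10). Rescale so that $V=A$. We obtain $\kappa\in[0,1]$ almost everywhere, and
$$L(\tau)=G^*(\tau)=\frac{A\tau}{A-\tau}$$
for almost all $\tau\in(0,1)$. By monotonicity this holds for all such $\tau$.

Since $G(u)/u\to1$, the supremum defining $G^*(\tau)$ is attained at a finite $u(\tau)$. The equality $L(\tau)=G^*(\tau)$ then forces, up to null sets,
$$\{\ell<\tau\}\subset\mathbb B_{u(\tau)}\subset\{\ell\le\tau\}.$$
The volumes of the two outer sets are the left and right derivatives of $L$ at $\tau$. Both equal $A^2/(A-\tau)^2$. This determines all the sublevel sets of $\ell\le1$ and yields (11). Since $\kappa=1-\sqrt\ell$, the kernel is a rescaling of $K^*$. ∎

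### B.3 Proof of Theorem 3

*The corrected sinc kernel.* Write $\gamma=\gamma_0$. After rescaling, $k$ equals $1$ on $(0,1]$, $\gamma$ on $(1,1/(1-\gamma)]$, and $0$ beyond. Using $\gamma^3=(1-\gamma)^2$, we find $V=2-\gamma$ and
$$r(s)=\min\{s,\ \gamma^3s+(1-\gamma)V,\ V\}.$$
The breakpoints are $s_1=(1-\gamma)/\gamma$ and $s_2=V/\gamma^2$. The function $(1+s)r(s)/s$ increases before $s_1$, is convex between $s_1$ and $s_2$, and decreases after $s_2$. Its values at the breakpoints are $1/\gamma$ and $2-\gamma+\gamma^2=1/\gamma$. Theorem 1(c) gives $e_{\rm all}(K^\circ)=\gamma$.

*The upper bound.* Suppose that a monotone kernel has $e_{\rm all}(K)>3/5$. Put $c=\sqrt{5/3}$ and $z(y)=1/(1-y^2)$, and rescale so that $V=c^2$. We shall show that $V>c^2$.

Apply (4) with $s=y^{-2}-1$. For each $y\in(0,1)$ there is then a $u$ with
$$\frac{\{1-k(u)\}^2}{c^2y^2}+\frac1{u(1-y^2)}<1.\tag{12}$$
For fixed $u$, (12) reads $P(y^2)<0$, where $P$ is the monic quadratic with $P(0)=\{1-k(u)\}^2/c^2$ and $P(1)=1/u$. Its solution set, if nonempty, is thus an interval $(\alpha,w)$ with
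$$0\le\alpha<w<1,\qquad k(u)=1-c\alpha w,\qquad u=z(\alpha)z(w).$$
By Theorem 1(a), $u_0\ge Ve_{\rm all}(K)>1$. Any $u\in(1,u_0)$ gives such an interval with $\alpha=0$.

By compactness, finitely many of these intervals cover $(0,1/c]$. Take a minimal cover $(y_j,w_j)$, $j=1,\dots,m$, ordered from right to left, and put $y_0=1/c$ and $w_0=1$. Then
$$y_m=0,\qquad y_j<y_{j-1}<w_j\le w_{j-1}\quad(1\le j\le m).$$
The levels $k_j=1-cy_jw_j$ increase from $k_0=0$ to $k_m=1$. Since $k\ge k_j$ on $(0,z(y_j)z(w_j)]$,
$$V\ge\sum_{j=1}^m(k_j^2-k_{j-1}^2)\,z(y_j)z(w_j).\tag{13}$$

Put $\Psi_j=(1-k_j^2-0.925\,y_j^4)\,z(y_j)$. We claim that the $j$th term of (13) is at least $\Psi_{j-1}-\Psi_j$. Write $y=y_{j-1}$, $x=y_j$ and $w=w_j$. The claim is equivalent to
$$\Delta\le0.925\{y^4z(y)-x^4z(x)\},\tag{14}$$
where
$$\Delta=(1-k_j^2)\{z(y)-z(x)\}-(k_j^2-k_{j-1}^2)\{z(x)z(w)-z(y)\}.$$
Let $\zeta=z(x)z(y)$ and $\theta=2-cw(x+y)$. Since $0\le k_{j-1}\le1-cyw$, we have
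$$1-k_j^2=cwx(2-cwx),\qquad k_j^2-k_{j-1}^2\ge cw(y-x)\theta.$$
We also have
$$z(y)-z(x)=\zeta(y^2-x^2),\qquad z(x)z(w)-z(y)=\zeta\{x^2+(w^2-y^2)z(w)\}.$$
Substitution gives
$$\Delta\le c\zeta(y-x)\,w\{2xy-\theta z(w)(w^2-y^2)\}.$$
Because $cx,cy\le1$, we have $\theta z(w)\ge2/(1+w)\ge1$. Furthermore,
$$w\{2xy-(w^2-y^2)\}=2xy^2+(w-y)\{2xy-w(w+y)\}\le2xy^2.$$
With $\beta=x/y\in[0,1]$, we conclude that $\Delta\le2c\beta\,\zeta(y-x)y^3$.

On the other hand, $1-y^2\ge0.4$, so
$$y^4z(y)-x^4z(x)=\zeta(y^2-x^2)\{y^2+x^2(1-y^2)\}\ge(1+\beta)(1+0.4\beta^2)\,\zeta(y-x)y^3.$$
The convex function $(1+\beta)(1+0.4\beta^2)$ lies above its tangent at $0.93$. On $[0,1]$ it is therefore at least $0.0105+2.7818\beta\ge2.792\beta$. Since $0.925\times2.792>2.582>2c$, this proves (14).

Summing over $j$, and using $\Psi_m=0$, we obtain
$$V\ge\Psi_0=\frac{1-0.925\times0.36}{0.4}=1.6675>\frac53,$$
which is a contradiction. ∎

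### B.4 Proof of Theorem 4

Since $e_{\rm all}\le e$, it suffices to bound $e$ from above and $e_{\rm all}$ from below. We use the following result of [8, 11]: every probability density $g$ on $\mathbb R$ satisfies
$$R(g)\Big(\int x^2g\Big)^{1/2}\ge\frac3{5\sqrt5},\tag{15}$$
with equality for the centred Epanechnikov densities.

*Upper bound.* Let $K\in\mathcal K_\nu$, with positive and negative parts $K_+$ and $K_-$. Then $\int K_-\le\nu/4$. By Theorem 1(a) we may assume $u_0>0$, and we rescale so that $u_0=2$. Then $\kappa=1$ on $[-1,1]$ and
$$e(K)\le\frac2V=\frac1{\pi R(K)}.$$
For $|t|\le1$,
$$\int(1-\cos tx)K_+(x)\,dx=\int(1-\cos tx)K_-(x)\,dx\le\nu/2.\tag{16}$$
Averaging over $t\in[0,1]$ gives $\int(1-x^{-1}\sin x)K_+\le\nu/2$. With $\delta=\nu^{1/4}$, it follows that $\int_{|x|>\delta}K_+=O(\sqrt\nu)$, and hence $\int_{-\delta}^\delta K_+=1+o(1)$. Taking $t=1$ in (16) gives $\int_{-\delta}^\delta x^2K_+\le\{1+o(1)\}\nu$. These estimates are uniform over $K$.

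Applying (15) to the normalized restriction of $K_+$ to $[-\delta,\delta]$ yields $R(K)\ge\{1-o(1)\}\,3/(5\sqrt{5\nu})$. This is the required bound.

*Lower bound.* Let $g_\sigma$ be the Epanechnikov density with variance $\sigma^2$, and let $\psi(\sigma t)$ be its characteristic function. For small $\sigma$ and $|t|\le1$,
$$\frac1{\psi(\sigma t)}=1+\frac{\sigma^2t^2}2+r_\sigma(t)=\sum_{j\in\mathbb Z}m_je^{i\pi jt},$$
where the $m_j$ are real, $r_\sigma$ is even and $\sup(|r_\sigma|+|r_\sigma'|)=O(\sigma^4)$.

The periodic extension of $r_\sigma$ is Lipschitz. By Parseval's identity and the Cauchy–Schwarz inequality, its Fourier coefficients have absolute sum $O(\sigma^4)$. The coefficients of $t^2$ are $1/3$ and $2(-1)^j/(\pi j)^2$ for $j\ne0$, with absolute sum $1$. Thus $\sum|m_j|\le1+\sigma^2/2+O(\sigma^4)$.

Take $\sigma^2=\nu(1-\sqrt\nu)$ and
$$K(x)=\sum_jm_jg_\sigma(x-\pi j).$$
Then $\kappa=1$ on $[-1,1]$. For small $\nu$ we have $K\in\mathcal K_\nu$, $|1-\kappa|^2\le9$, and
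$$R(K)\le\Big(\sum|m_j|\Big)^2R(g_\sigma)=\{1+o(1)\}\frac3{5\sqrt{5\nu}}.$$

Let $K_1$ be any monotone kernel, with its bandwidth absorbed. Put $\beta=1-\nu^{1/8}$ and $U=V_1/\beta^2$. Since $uk_1(u)^2\le V_1$, we have $\kappa_1\le\beta$ outside $\mathbb B_U$. Choose $h=2/U$, so that $\kappa_h=1$ on $\mathbb B_U$. By (2), for every $n$ and $f\in\mathcal D$,
$$2\pi nM_n(K,h;f)\le10n\int_{\mathbb B_U^c}p+\pi R(K)U
\le\max\Big\{\frac{10}{(1-\beta)^2},\frac{\pi R(K)}{\beta^2}\Big\}\,2\pi nM_n(K_1,1;f).$$
The maximum is at most $\{1+o(1)\}\,3\pi/(5\sqrt{5\nu})$, which completes the proof. ∎

## C Calculation of Table 1

If $G(u)=m(u-b)$ on an interval, then the Cauchy–Schwarz inequality gives $\{\sqrt V+\sqrt{G(u)}\}^2/u\le m+V/b$ there. Equality holds at $u=b+mb^2/V$ if this point lies in the interval. We scale each kernel so that $u_0=1$.

*Sinc kernel.* Here $V=m=b=1$ and $r(s)=\min(s,1)$. Both efficiencies equal $1/2$.

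*Trapezoidal kernel.* Here $V=4/3$. On $[1,2]$ we have $G(u)\le(u-1)/3$, which contributes at most $5/3$ to $C(K)$. For $u\ge2$ we have $G(u)=u-5/3$, so $C(K)=9/5$. Next, $u[1-\{1-k(u)\}^2]$ has maximum $32/27$, so $r(s)=s$ for $s\le9/8$. For larger $s$ we use $r(s)\le\min(1+s/9,4/3)$. The supremum in (4) is thus $17/8$.

*The kernel $K^\circ$.* The middle piece of $G$ contributes at most $V+\gamma_0^3<1.62$. The last piece has $m=1$ and $b=1+(2-\gamma_0)(1-\gamma_0)/\gamma_0$. Hence $C(K^\circ)=1+V/b\approx1.6877$.

*The kernel $K^*$.* By (11), $r(s)=\min\{s,\rho^2(s-s^2/4)\}$ for $s\le2$, and $r(s)=\rho^2$ for $s\ge2$. The supremum in (4) is attained at $s=3/2$ and equals $25\rho^2/16$.
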